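# A cube root law for memoryless learning of completely mixed equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite game in which each role is filled by a population of $N$ individuals. One at a time, individuals revise their pure strategies after observing $n$ other matches. All members of a population follow the same rule, which uses no memory and no information about the payoffs of other roles. We ask how closely such populations can play a completely mixed equilibrium. Independent randomization would give a distance of order $N^{-1/2}$. We find that, for fixed $n$ and any rules under which switching occurs, the long run mean distance is at least of order $N^{-1/3}$ in all but an arbitrarily small fraction of a family of nearby games. In two person games in which the equilibrium is regular, this order is attained with $n=1$, and one remembered strategy restores the order $N^{-1/2}$. In cyclic $2\times2$ games, the best root mean square distance under strictly improving rules that do not depend on $N$ is of order $N^{-1/4}$. Started near the equilibrium, the imitation rule of Hofbauer and Schlag (2000) maintains this distance for an exponentially long time whenever $n\ge2$.

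## 1 Introduction

A mixed equilibrium can be read as a statement about populations: nobody randomizes, but the shares of the pure strategies are right. When each role has its own population, this reading is hard to support dynamically. Mixed equilibria are then never evolutionarily stable (Selten, 1980), nor asymptotically stable under the replicator dynamic (Hofbauer and Sigmund, 1998). Hart and Mas-Colell (2003) identify an informational reason. If behavior is *uncoupled*, that is, independent of the payoffs of other players, and if equilibria are rest points, then the Jacobian at a completely mixed equilibrium has trace zero. This rules out linear stability.

There are several ways around the obstacle. Hofbauer and Schlag (2000) show that in cyclic $2\times2$ games, imitation based on two or more observations stabilizes the equilibrium in continuous time, through nonlinear terms. Mutation or smoothing can create a stable rest point arbitrarily near the equilibrium (Abe et al., 2022; So and Ma, 2025). Memory can produce linear stability (Shamma and Arslan, 2005; Toonsi and Shamma, 2025). In an infinite population playing Matching Pennies, all three give any desired long run accuracy.

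In a finite population they do not. Around a linearly stable rest point, play fluctuates on the scale $N^{-1/2}$ (Sandholm, 2003), as it would under independent randomization. For the Moran process in the Battle of the Sexes, studied by Traulsen et al. (2005) and Claussen (2007), Cremer et al. (2008) obtain the larger scale $N^{-1/4}$ and an exponentially long lifetime from a diffusion approximation and simulations. These results describe particular processes. To our knowledge, the best accuracy available to any rule has not been determined. The nearest analogue is the limit on noise suppression by biochemical feedback due to Lestas et al. (2010), which rests on a different constraint.

In this paper we prove a lower bound of order $N^{-1/3}$ for uncoupled memoryless rules with a fixed sample size and asynchronous revisions. It applies to most games in a family around any game with a completely mixed equilibrium, with any number of players. The rules may be tailored to $N$ and to own payoffs. We do not assume that equilibria are rest points, or that the dynamic converges. The exponent $1/3$ is sharp for regular equilibria of two person games. In cyclic games we obtain a ranking: sophisticated imitation has exponent $1/4$, imitation with well chosen mutation has exponent $1/3$, and imitation with one remembered strategy reaches $1/2$.

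Thus a minimal amount of memory achieves an accuracy that no fixed number of observations can deliver.

## 2 Sampling rules in finite populations

Let $\Gamma$ be a game with players $k=1,\dots,K$, where $K\ge2$. Player $k$ has strategies $1,\dots,m_k$, where $m_k\ge2$, and a payoff function $\pi^k$ with values in $(0,1)$. Let $\Delta$ be the set of mixed strategy profiles and $d=\sum_k(m_k-1)$ its dimension. For $x\in\Delta$ write
$$u^k_i(x)=\pi^k(i,x^{-k}),\qquad \bar u^k(x)=\pi^k(x).$$
Distances $|\cdot|$ are in the maximum norm. A completely mixed equilibrium $E$ is *regular* if the map $x\mapsto(u^k_i-u^k_{m_k})_{k,\,i<m_k}$ has nonsingular derivative at $E$.

Each role is filled by $N$ individuals using pure strategies. The state is the profile of shares, an element of $X_N=\{x\in\Delta: Nx\text{ is integral}\}$. As in Benaïm and Weibull (2003), each individual revises at the times of an independent Poisson process of rate one. A reviser sees all strategies played in one match of his own and in $n\ge1$ other matches. All participants except himself are drawn independently and uniformly from their populations.

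A *sampling rule* for population $k$ gives the probability of each new strategy as a function of these observations, which include the reviser's current strategy. It may also depend on $N$ and on $\pi^k$. It may not depend on the other payoff functions, on time, or on earlier observations. Since payoffs in the observed matches can be computed from $\pi^k$, this class contains imitation rules. It also contains best replies to a sample of opponents, rules that test each strategy a few times, and any of these combined with mutation.

A switch from $i$ to $j$ in population $k$ changes the state by $e/N$, where $e$ has entry $+1$ at $(k,j)$, entry $-1$ at $(k,i)$, and zeros elsewhere. We write $e=(k,i,j)$. If this switch occurs at rate $Nc_e(x)$, the generator and the mean dynamic are
$$LF(x)=N\sum_e c_e(x)\,[F(x+e/N)-F(x)],\qquad \dot x=b(x)=\sum_e c_e(x)\,e .$$
Derivatives and divergences are taken within the affine hull of $\Delta$.

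Summing over samples shows that $c_e$ is a polynomial with nonnegative coefficients, homogeneous of degree $n+1$ in the shares of each population. If all coordinates of $x,y\in\Delta$ are at least $a>0$, a comparison of monomials gives
$$c_e(y)\le e^{Cn|x-y|}c_e(x),\qquad |\partial^jc_e(x)|\le (Cn)^jc_e(x). \tag{1}$$
Here $\partial^j$ is any derivative of order $j$ in unit directions, and $C=2K/a$. Moreover, the coefficients of $c_e$ sum to at most $a^{-K(n+1)}c_e(x)$. So for fixed $n$ the $C^2$ norm of $c_e$ on all of $\Delta$ is at most a constant times $c_e(x)$.

Given an initial distribution and a horizon $t$, define the *distribution of play*
$$\nu(x)=\frac1t\int_0^t\mathbb P\big(x(s)=x\big)\,ds .$$
For $t=\infty$, let $\nu$ be any stationary distribution. Dynkin's formula gives
$$\Big|\sum_x\nu(x)LF(x)\Big|\le\frac{\max F-\min F}{t}. \tag{2}$$
The mean and root mean square distances of play from a profile $\theta$ are
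$$D_1(\theta)=\sum_x\nu(x)|x-\theta|,\qquad D_2(\theta)=\Big(\sum_x\nu(x)|x-\theta|^2\Big)^{1/2}.$$
Note that $D_1\le D_2$.

### 2.1 Improving rules

Suppose a rule uses only the strategies and realized payoffs of the $n+1$ observed individuals in the reviser's own role. It then defines net flows $b_i$ for any assignment of payoff distributions on $[0,1]$ to strategies. Let $u_i$ be the means of these distributions. Following Schlag (1998, 1999), the rule is *improving* if always $\sum_ib_iu_i\ge0$. It is *strictly improving* if the inequality is strict whenever the strategies in use have different means.

Call a profile of rules *exact* at a completely mixed equilibrium $E$ if $b^k(x^k,E^{-k})=0$ for all $k$ and all $x^k$. The following observation is implicit in Schlag's work.

**Proposition 1** *Improving rules are exact at every completely mixed equilibrium.*

**Proof.** Against $E^{-k}$, all strategies of player $k$ have the same mean $v\in(0,1)$. Mix the payoff distribution of strategy $i$ with a point mass at $1$ of weight $\varepsilon$. The resulting flows $b^\varepsilon$ sum to zero, so the improving condition reads $b_i^\varepsilon\,\varepsilon(1-v)\ge0$. As $b^\varepsilon$ is polynomial in $\varepsilon$, we get $b_i\ge0$. A point mass at $0$ gives $b_i\le0$. $\square$

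The rule $\mathrm{SPOR}_n$ of Hofbauer and Schlag (2000) goes through the $n$ sampled individuals in turn and adopts the strategy of each with probability equal to that individual's payoff. It is strictly improving. Its rates and mean dynamic are
$$c_{(k,i,j)}=x^k_ix^k_j\,u^k_j\,\phi(\bar u^k),\qquad \dot x^k_i=x^k_i(u^k_i-\bar u^k)\,\phi(\bar u^k),\qquad \phi(y)=\sum_{l=0}^{n-1}(1-y)^l. \tag{3}$$
For $n=1$ it is the Proportional Observation Rule (POR), and (3) is the replicator dynamic.

## 3 Nearby games and summary of main results

In a single game there is nothing to learn, since a rule can simply prescribe the equilibrium probabilities. We therefore let payoffs vary slightly.

Let $E$ be a completely mixed equilibrium of $\Gamma$. Let $\Theta$ be a closed cube centered at $E$, in the coordinates $(x^k_i)_{i<m_k}$, contained in the interior of $\Delta$. For $\theta\in\Theta$ define the game $\Gamma_\theta$ by
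$$\pi^k_\theta(s)=\pi^k(s)-\pi^k(s^k,\theta^{-k})+\pi^k(E). \tag{4}$$
We take $\Theta$ small enough that payoffs remain in $(0,1)$. Each strategy thus receives a small bonus, $\Gamma_E=\Gamma$, and $\theta$ is an equilibrium of $\Gamma_\theta$. If $E$ is regular and is the only equilibrium of $\Gamma$, the same holds for $\theta$ in $\Gamma_\theta$ when $\Theta$ is small. This is the case in *cyclic $2\times2$ games*, those with a unique equilibrium that is completely mixed.

The essential feature of (4) is that $\pi^k_\theta$ does not depend on $\theta^k$. A population cannot read from its own payoffs which shares it should play.

Our main result, Theorem 4, says that for fixed $n$ the distance $D_1(\theta)$ in $\Gamma_\theta$ is at least of order $N^{-1/3}$ for most $\theta$. To see where the exponent comes from, consider a pull of strength $\varepsilon$ toward some fixed shares. It displaces play by about $\varepsilon$ and leaves a variance of about $1/(\varepsilon N)$. The best compromise is $\varepsilon=N^{-1/3}$. The theorem shows that no sampling rule escapes this tradeoff. It also shows that accuracy $N^{-1/2}$ requires samples of size at least $N^{1/4-o(1)}$.

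For exact rules that do not depend on $N$, Theorem 5 raises the bound on $D_2$ to $N^{-1/4}$. It assumes a nonsingular Jacobian, except for strictly improving rules in cyclic games.

These lower bounds are derived in Section 4. Section 5 gives the upper bounds, all for two person games: for $\mathrm{SPOR}_n$ in Theorem 6, for POR with mutation in Theorem 7, and for POR with memory in Theorem 8.

## 4 General sampling dynamics

### 4.1 Concentration requires contraction

Random switches spread out the distribution of play. It can stay concentrated only if the dynamic contracts volume. For a positive weight $\mu$ on $X_N$, define the rate of contraction
$$\delta_\mu(x)=\frac N{\mu(x)}\sum_e\big[(\mu c_e)(x-e/N)-(\mu c_e)(x)\big],$$
where the first term is zero if $x-e/N\notin X_N$. A change of summation variable gives
$$\sum_x\mu\,LF=\sum_x\mu\,F\,\delta_\mu . \tag{5}$$
If $\mu$ is smooth on $\Delta$, Taylor's formula gives
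$$\delta_\mu=-\frac{\operatorname{div}(\mu b)}{\mu}+O(1/N)\ \text{ at interior states},\qquad \delta_\mu\le O(1)\ \text{ at boundary states}. \tag{6}$$
The constants are proportional to the $C^2$ norms of the $\mu c_e$, divided by $\min\mu$. The second estimate holds because a summand whose first term is missing is nonpositive.

Put $\kappa=N^{-d}$, and let $N$ be so large that $\kappa^2|X_N|\le1/8$. The next lemma uses a truncated form of the square root test function of Donsker and Varadhan (1975).

**Lemma 2** *Let $h\ge1/N$, and let all coordinates of $\theta\in\Delta$ exceed $5h$. Suppose $\nu\{|x-\theta|\le h\}\ge15/16$ and $\mu\ge\kappa^2$. Suppose also that on $\{|x-\theta|\le5h\}$ we have $1/2\le\mu\le2$ and, for some fixed $e$, $c_e\ge s>0$. Then*
$$\frac{s}{1152\,Nh^2}\ \le\sum_{x:\ \mu(x)<\kappa^{-2}}\nu(x)\,\delta_\mu(x)_+\ +\ \frac{4d\log N}{t}.$$

**Proof.** Let $f=\max(\sqrt{\nu/\mu},\kappa)$, so that $\kappa\le f\le1/\kappa$. Since $L\log f\le Lf/f$, (2) yields
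$$-\frac{2d\log N}{t}\le\sum_x\nu\,\frac{Lf}{f}\le\sum_x\mu\,f\,Lf .$$
For the second inequality, note that $\nu=\mu f^2$ where $f>\kappa$. Where $f=\kappa$, we have $\nu\le\mu f^2$ and $Lf\ge0$.

Write $\nabla_ef(x)=f(x+e/N)-f(x)$. Then
$$2fLf=L(f^2-\kappa^2)-N\sum_{e'}c_{e'}(\nabla_{e'}f)^2 .$$
The function $\mu(f^2-\kappa^2)$ lies between $0$ and $\nu$, and it vanishes where $\mu\ge\kappa^{-2}$. So (5) gives
$$N\sum_x\mu\,c_e\,(\nabla_ef)^2\le\sum_{\mu<\kappa^{-2}}\nu\,(\delta_\mu)_++\frac{4d\log N}{t}. \tag{7}$$

It remains to bound the left side from below. Let $B=\{x\in X_N:|x-\theta|\le h\}$ and $M=\lceil3hN\rceil\le4hN$. The translate $B'=B+Me/N$ is disjoint from $B$. Hence
$$\sum_Bf^2\ge\frac{15}{32},\qquad\sum_{B'}f^2\le2\nu(B')+\kappa^2|X_N|\le\frac14 .$$
Moving from $B$ to $B'$ in $M$ steps and applying the triangle inequality in $\ell^2$, we obtain
$$\frac16\le\sqrt{\frac{15}{32}}-\frac12\le M\Big(\sum_{|x-\theta|\le5h}(\nabla_ef)^2\Big)^{1/2}.$$
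The left side of (7) is therefore at least $Ns/(72M^2)\ge s/(1152Nh^2)$. $\square$

Only one direction $e$ has to be noisy. This matters because rules may use widely different speeds for different switches.

### 4.2 The cube root law

We now show that rules which are accurate in many of the games $\Gamma_\theta$ cannot contract much. We need an elementary interpolation bound.

**Lemma 3** *For every integer $M\ge1$ and every $\beta>0$ there is $C$ such that*
$$\sup_{[0,1]}|P'|\le C\Big(\sup_Y|P|+\sup_{[0,1]}|P^{(M+1)}|\Big)$$
*for all smooth $P$ and all $Y\subset[0,1]$ of measure at least $\beta$.*

**Proof.** The Taylor polynomial of $P$ of degree $M$ approximates $P$, and its derivative approximates $P'$, to within $\sup|P^{(M+1)}|$. The set $Y$ contains $M+1$ points at mutual distance at least $\beta/(2M+2)$. Apply Lagrange's formula at these points to the Taylor polynomial. $\square$

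Fix sampling rules, a horizon $t\in(0,\infty]$, and for each $\theta$ a distribution of play $\nu_\theta$ in $\Gamma_\theta$. Initial distributions may depend on $\theta$. All dependence on $\theta$ is assumed measurable. Let $b_\theta$ be the mean dynamic in $\Gamma_\theta$, and let $\sigma_\theta=\sum_ec_e(\theta)$ be the switching rate at the equilibrium state of that game. We assume
$$\sigma_\theta>0\quad\text{and}\quad t\ge N/\sigma_\theta\qquad\text{for all }\theta\in\Theta. \tag{8}$$
Some such condition is needed, because populations that start at the equilibrium and do not move are trivially accurate.

**Theorem 4** *Let $\Gamma$ have a completely mixed equilibrium, let $\Theta$ be as in Section 3, and let $\alpha>0$.*

*(i) For every $n$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$ and all sampling rules and horizons satisfying (8),*
$$D_1(\theta)\ge c\,N^{-1/3}\quad\text{in }\Gamma_\theta$$
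*for all $\theta$ outside a set of volume at most $\alpha\operatorname{vol}\Theta$.*

*(ii) For every $\tau\in(0,1/3)$ there is $N_0$ such that, for $N\ge N_0$ and all $n\le\sqrt N$, the same holds with the bound*
$$D_1(\theta)\ge n^{-2/3}N^{-1/3-\tau}.$$

**Proof.** In case (i) put $r=\eta N^{-1/3}$, with $\eta>0$ to be chosen. In case (ii) put $r=n^{-2/3}N^{-1/3-\tau}$. Suppose the set
$$\mathcal A=\{\theta\in\Theta: D_1(\theta)\le r\text{ in }\Gamma_\theta\}$$
has volume greater than $\alpha\operatorname{vol}\Theta$. Constants $C$ below may depend on the numbers of strategies, on $\Theta,\alpha,\tau$, and in case (i) on $n$. They do not depend on $\eta$, $N$ or the rules.

Let $2a$ be the smallest share occurring in $\Theta$, and put $\rho=a/(2n)$. For large $N$ we have $1/N\le r\le\rho/200$. By (1), each rate in $\Gamma_\theta$ varies by a bounded factor on $\{|x-\theta|\le2\rho\}$. We use the cutoff
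$$\zeta_\theta(x)=\min\big\{1,\ (2|x-\theta|/\rho-1)_+\big\}.$$

*Step 1: accuracy forces a small drift at the equilibrium.* Let $\theta\in\mathcal A$ and
$$F(x)=(x^k_i-\theta^k_i)\,(1-\zeta_\theta(x)).$$
If $|x-\theta|\le\rho/4$, then $LF(x)=b^k_{\theta,i}(x)$. At all states $|LF|\le C\sigma_\theta$, because $F$ has a bounded Lipschitz constant and vanishes for $|x-\theta|\ge\rho$. Together with (1), this gives
$$|LF(x)-b^k_{\theta,i}(\theta)|\le C\sigma_\theta\,n\,|x-\theta|\qquad\text{for all }x\in X_N .$$
Average over $\nu_\theta$, and use (2) and $1/t\le\sigma_\theta/N\le\sigma_\theta r$. We obtain
$$|b_\theta(\theta)|\le C\sigma_\theta\,n\,r\qquad\text{for all }\theta\in\mathcal A. \tag{9}$$

*Step 2: choice of a game.* In case (i) let $Q=\Theta$. In case (ii) divide $\Theta$ into equal cubes with side between $N^{-\tau}/(2n)$ and $N^{-\tau}/n$, and let $Q$ be one in which $\mathcal A$ has relative volume greater than $\alpha$. Denote the side of $Q$ by $\ell$.

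Call $\theta\in\mathcal A\cap Q$ *poor* in one of the $d$ coordinate directions if, on the line through $\theta$ in that direction, the set
$$\{\theta'\in\mathcal A\cap Q:\ \sigma_{\theta'}\le\sigma_\theta\} \tag{10}$$
has length less than $\alpha\ell/d$. The poor points of a line form a countable increasing union of such sets, so they have length at most $\alpha\ell/d$. By Fubini's theorem, the points that are poor in some direction have relative volume at most $\alpha$ in $Q$. Hence some $\theta\in\mathcal A\cap Q$ is poor in no direction. Fix it, and write $\sigma=\sigma_\theta$ and $b=b_\theta$.

*Step 3: the divergence is small in this game.* Consider the line through $\theta$ in the coordinate direction $(k,i)$. Along it only $\theta^k$ changes. By (4), the payoff function of player $k$ stays the same, and so does the rule of population $k$. Therefore $b^k_{\theta'}=b^k$ for all $\theta'$ on this line. It follows from (9) that $|b^k_i|\le C\sigma nr$ on the set (10).

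Parametrize the segment of this line in $Q$ by $[0,1]$, and let $P$ be the restriction of $b^k_i$ to it. In case (i) take $M=n+1$, so that $P^{(M+1)}=0$. In case (ii) take $M=\lceil1/\tau\rceil$, so that (1) gives
$$|P^{(M+1)}|\le C\sigma(n\ell)^{M+1}\le C\sigma/N\le C\sigma r .$$
In both cases Lemma 3 yields $|P'|\le C\sigma nr$. Summing over the coordinate directions,
$$|\operatorname{div}b(\theta)|\le C\sigma\,nr/\ell. \tag{11}$$

*Step 4: the contradiction.* We apply Lemma 2 in $\Gamma_\theta$ with $h=16r$. Its concentration hypothesis follows from Markov's inequality. Choosing the switch $e$ with the largest rate at $\theta$, we may take $s=\sigma/C$.

In case (i) let $\mu=1$. The $C^2$ norms of the rates are at most $C\sigma$, and boundary states have distance at least $2a$ from $\theta$. So (6) and (11) give $\delta_\mu(x)\le C\sigma(r+|x-\theta|)$ at all states. Lemma 2 and (8) now imply
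$$\frac1{Nr^2}\le C\Big(r+\frac{\log N}N\Big),$$
that is, $\eta^{-2}\le C\eta+o(1)$. This is false if $\eta$ is small and $N$ is large.

In case (ii) let $\mu=\kappa^{-2\zeta_\theta}$. Then $\mu=1$ on $\{|x-\theta|\le\rho/2\}$, and only states with $|x-\theta|<\rho$ enter the sum in Lemma 2. For $|x-\theta|\le\rho/4$, Taylor's formula and (1) give
$$\delta_\mu(x)\le|\operatorname{div}b(\theta)|+C\sigma n^2\big(|x-\theta|+1/N\big).$$
For $\rho/4<|x-\theta|<\rho$, one step changes each $\mu c_e$ by a factor $1+O(n\log N/N)$. Hence there
$$\delta_\mu(x)\le C\sigma n\log N\le C\sigma n^2|x-\theta|\log N .$$
With (8) and (11), Lemma 2 gives $1/(Nr^2)\le Cn^2N^\tau r$. By the choice of $r$ this says $N^{2\tau}\le C$, which is false for large $N$. $\square$

### 4.3 Exact rules

Exact rules cannot pay for stability by displacing the rest point. This costs accuracy.

**Theorem 5** *Fix sampling rules that do not depend on $N$, and a completely mixed equilibrium $E$ of $\Gamma$. Suppose that either*

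*(a) the rules are exact at $E$ and the Jacobian $J$ of $b$ at $E$ is nonsingular, or*

*(b) $\Gamma$ is a cyclic $2\times2$ game and the rules are strictly improving.*

*Then there is $c>0$ such that $D_2(E)\ge cN^{-1/4}$ for all large $N$, all $t\ge N$ and all initial distributions.*

**Proof.** In both cases the rules are exact, by Proposition 1 in case (b). So $b(E)=0$, the diagonal blocks of $J$ vanish, and $\operatorname{div}b(E)=0$. We claim that there is an affine function $\psi$ with $\psi(E)=0$ and
$$\operatorname{div}b+\nabla\psi\cdot b=O(|x-E|^2). \tag{12}$$

In case (a), solve $J^{\mathsf T}\nabla\psi=-\nabla\operatorname{div}b(E)$.

In case (b), let $\xi$ and $\eta$ be the deviations from $E$ of the shares of the two first strategies. After relabeling strategies, the improving property gives $\dot\xi=g_1\eta$ and $\dot\eta=-g_2\xi$, with polynomials $g_k\ge0$ on $\Delta$. If $g_k(E)=0$, then $E$ minimizes $g_k$, so $\nabla g_k(E)=0$. With the convention $0/0=0$, we can therefore take
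$$\psi=-\xi\,\frac{\partial_\xi g_1(E)}{g_1(E)}-\eta\,\frac{\partial_\eta g_2(E)}{g_2(E)} .$$

Let $\mu=e^\psi$. By (6) and (12), $\delta_\mu(x)\le C(|x-E|^2+1/N)$ at all states. Since $b\not\equiv0$, some rate is positive throughout the interior of $\Delta$. If $D_2(E)\le r=cN^{-1/4}$, then Lemma 2 applies with $h=4r$ and gives
$$\frac1{Nr^2}\le C\Big(r^2+\frac{\log N}N\Big).$$
This is false if $c$ is small and $N$ is large. $\square$

## 5 Application to imitation dynamics

From now on there are two players, with payoff matrices $A=(\pi^1(i,j))$ and $B=(\pi^2(i,j))$. Write $x=(p,q)$, $E=(p^*,q^*)$ and $(\xi,\eta)=x-E$. Regularity of $E$ means that the bilinear forms $\xi\cdot A\eta$ and $\xi\cdot B\eta$ are nondegenerate on vectors with coordinate sum zero. In particular $m_1=m_2=m$.

### 5.1 Sophisticated imitation

Under pure imitation a finite population eventually becomes monomorphic. We therefore consider long but finite horizons. The next theorem is a rigorous counterpart, for $\mathrm{SPOR}_n$, of the findings of Cremer et al. (2008). It shows that Theorem 5 is sharp.

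**Theorem 6** *Let both populations use $\mathrm{SPOR}_n$ with fixed $n\ge2$. Let $\Gamma$ be a cyclic $2\times2$ game, or a constant sum game with a regular completely mixed equilibrium $E$ at which the Jacobian of (3) has simple eigenvalues. Then there are a neighborhood $U$ of $E$ and constants $c,C>0$ such that*
$$D_2(E)\le CN^{-1/4}$$
*for all large $N$, all initial states in $U$, and $N\le t\le e^{cN}$.*

**Proof.** Note that $\phi\ge1$ and $\phi'\le-1$ on $[0,1]$. Put $Z=\xi\cdot A\eta$. We first find a smooth function $V$ with a nondegenerate minimum $V(E)=0$ and $\dot V\le-cZ^2$ along (3). In both cases it is a weighted form of the classical constant of motion of the replicator dynamic.

In a constant sum game with equilibrium payoffs $v_1,v_2$, we have $\bar u^1=v_1+Z$ and $\bar u^2=v_2-Z$. The function $V=\sum_k\phi(v_k)^{-1}\sum_iE^k_i\log(E^k_i/x^k_i)$ satisfies
$$\dot V=Z\Big[\frac{\phi(v_1+Z)}{\phi(v_1)}-\frac{\phi(v_2-Z)}{\phi(v_2)}\Big]\le-cZ^2 .$$

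In a cyclic game, identify $p,q,\xi,\eta$ with their first coordinates. After relabeling, there are $a_1,a_2>0$ with $u^1_1-u^1_2=a_1\eta$ and $u^2_1-u^2_2=-a_2\xi$. Then
$$\bar u^1=\pi^1(p^*,q)+a_1\xi\eta,\qquad \bar u^2=\pi^2(p,q^*)-a_2\xi\eta .$$
Put $\phi_1(q)=\phi(\pi^1(p^*,q))$, $\phi_2(p)=\phi(\pi^2(p,q^*))$ and
$$V=\int_{p^*}^p\frac{a_2(y-p^*)\phi_2(y)}{y(1-y)}\,dy+\int_{q^*}^q\frac{a_1(y-q^*)\phi_1(y)}{y(1-y)}\,dy .$$
This gives
$$\dot V=a_1a_2\,\xi\eta\,\big[\phi_2\,(\phi(\bar u^1)-\phi_1)-\phi_1\,(\phi(\bar u^2)-\phi_2)\big]\le-a_1a_2(a_1+a_2)\,\xi^2\eta^2 ,$$
which has the required form since $Z=a_1\xi\eta$.

Next we make the Lyapunov function strict. In both cases the linearization of (3) is $\dot\xi=G_1A\eta$, $\dot\eta=-G_2A^{\mathsf T}\xi$ on the tangent spaces, with $G_1,G_2$ symmetric and positive definite. Its eigenvalues are $\pm i\omega_l$, with distinct $\omega_l>0$. Expand a solution in a $G_1^{-1}$-orthonormal eigenbasis of $G_1AG_2A^{\mathsf T}$. Then
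$$\xi\cdot G_1^{-1}\xi=\sum_l\beta_l^2\cos^2(\omega_ls+\varphi_l),$$
and the time derivative of this expression is $2Z$. If $Z$ vanishes for $0\le s\le1$, all $\beta_l$ vanish because the frequencies are distinct. Then $\xi\equiv0$, and $\eta\equiv0$ by regularity.

So along the linear flow, $\int_0^1Z^2\,ds$ is a positive definite quartic form in the initial deviation. For the flow $\Phi_s$ of (3), the integral differs from this form by $O(|x-E|^5)$. Hence $W(x)=\int_0^1V(\Phi_sx)\,ds$ satisfies, near $E$,
$$c|x-E|^2\le W\le C|x-E|^2,\qquad|\nabla W|^2\le CW,\qquad \dot W=V(\Phi_1x)-V(x)\le-cW^2 .$$

Now return to the finite population. Choose $w>0$ so small that these estimates hold on a neighborhood of $\{W\le w\}$. Let $U=\{W<w/2\}$, and let $T$ be the exit time from $\{W<w\}$. On the latter set, Taylor's formula gives, for $0<\vartheta\le1$,
$$LW\le-cW^2+\frac CN,\qquad Le^{\vartheta NW}\le\vartheta Ne^{\vartheta NW}\Big(-cW^2+C\vartheta W+\frac CN\Big).$$
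For small fixed $\vartheta$ and large $N$, the last expression is negative where $W\ge w/2$. Starting from $U$, Dynkin's formula therefore yields
$$\mathbb P(T\le t)\le(1+CNt)\,e^{-\vartheta Nw/2}.$$
This is at most $1/N$ for $t\le e^{cN}$, if $c$ is small.

By the bound on $LW$ and Jensen's inequality, $y(s)=\mathbb E[W(x(s));\,T>s]$ satisfies $y'\le-cy^2+C/N$. Hence $y(s)\le C(N^{-1/2}+1/(1+s))$. Averaging over $s\le t$ completes the proof. $\square$

### 5.2 Single sampling with mutation

A game is *rescaled zero sum* if there are $\lambda_1,\lambda_2>0$ with $\lambda_1\,\xi\cdot A\eta+\lambda_2\,\xi\cdot B\eta=0$ for all tangent vectors $\xi,\eta$. Equivalently,
$$\sum_k\lambda_k(y^k-x^k)\cdot u^k(x)=\sum_k\lambda_k(y^k-x^k)\cdot u^k(y)\qquad\text{for all }x,y\in\Delta. \tag{13}$$
This class contains all constant sum games and all cyclic $2\times2$ games, and it is preserved by (4).

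Any two person game with a regular completely mixed equilibrium can be reduced to this class in an uncoupled way. By regularity, $q^*$ is the only mixture that makes player one indifferent, so it is determined by $A$. Likewise $p^*$ is determined by $B$. Individuals can therefore evaluate observed matches by the *surrogate payoffs*
$$\tilde\pi^1(i,j)=\tfrac12\big(1+\mathbf 1_{i=j}-q^*_i\big),\qquad \tilde\pi^2(i,j)=\tfrac12\big(1-\mathbf 1_{i=j}+p^*_j\big).$$
These define a rescaled zero sum game with the same regular equilibrium $E$.

*POR with mutation rate $\varepsilon$* has rates $c_{(k,i,j)}=x^k_i(x^k_ju^k_j+\varepsilon)$. After a constant change of time scale, which does not affect the stationary distribution, it is a sampling rule with $n=1$.

**Theorem 7** *Let $E$ be a regular completely mixed equilibrium of a two person game. Let both populations use POR with mutation rate $\varepsilon=N^{-1/3}$, applied to the surrogate payoffs. If the game is rescaled zero sum, they may use the true payoffs instead. Then for large $N$ the stationary distribution satisfies*
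$$D_2(E)\le CN^{-1/3},$$
*uniformly over the games $\Gamma_\theta$ near $\Gamma$ (with $\theta$ in place of $E$).*

**Proof.** We may assume (13). The argument is a finite population version of the entropy estimate of Abe et al. (2022). We drop the index $k$ where possible.

Let $z_i=Nx_i$ and $H(z)=\sum_{l=1}^z1/l$. The count $z_i$ increases at rate $z_i(1-x_i)u_i+\varepsilon(N-z_i)$ and decreases at rate $z_i(\bar u-x_iu_i+(m-1)\varepsilon)$. Thus
$$
\begin{aligned}
LH(z_i)&=\frac{z_i(1-x_i)u_i+\varepsilon(N-z_i)}{z_i+1}-\mathbf 1_{z_i>0}\big(\bar u-x_iu_i+(m-1)\varepsilon\big)\\
&\ge u_i-\bar u-m\varepsilon+\frac{\varepsilon N-1}{z_i+1}.
\end{aligned}\tag{14}
$$

The mean dynamic is $\dot x_i=x_i(u_i-\bar u)+\varepsilon(1-mx_i)$. By regularity and the implicit function theorem, it has a rest point $\hat x$ with $|\hat x-E|\le C\varepsilon$. At this point $u_i-\bar u=\varepsilon(m-1/\hat x_i)$. So (13) gives
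$$\sum_k\lambda_k(\hat x^k-x^k)\cdot u^k(x)=\varepsilon\sum_{k,i}\lambda_k\Big(\frac{x^k_i}{\hat x^k_i}-1\Big).$$

Multiply (14) by $\lambda_k\hat x^k_i$, sum, and take the stationary expectation. With $y_i=x_i+1/N$ and $\beta=1/(\varepsilon N)$, the result is
$$\mathbb E\sum_{k,i}\lambda_k\Big[\frac{x^k_i}{\hat x^k_i}+(1-\beta)\frac{\hat x^k_i}{y^k_i}-2\Big]\le0 .$$
Each bracket is at least
$$(1-\beta)\frac{(y_i-\hat x_i)^2}{y_i\hat x_i}-2\beta-\frac CN .$$
Hence $\mathbb E|x-\hat x|^2\le C\beta$, and
$$\mathbb E|x-E|^2\le C\Big(\varepsilon^2+\frac1{\varepsilon N}\Big)=2CN^{-2/3}.$$
All constants are locally uniform in the game. $\square$

Theorems 4 and 7 together determine the best order of accuracy at every regular completely mixed equilibrium of a two person game. It is $N^{-1/3}$ for every fixed sample size.

### 5.3 One remembered strategy

Now let each individual hold a *reserve* strategy in addition to his *active* one. Only active strategies are played and observed, and $x$ denotes their shares. The active strategy is revised by POR with mutation rate $7/N$. In addition, at rate one, the individual exchanges his two strategies. The reserve acts like a seed bank, which is known to damp host–parasite cycles (Tellier and Brown, 2009).

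**Theorem 8** *In the games of Theorem 7, with the same choice of payoffs, the stationary distribution under this rule satisfies $D_2(E)\le CN^{-1/2}$.*

**Proof.** For a given population and strategy, let $z$ and $w$ count the individuals who hold it as active and as reserve strategy. Let $o\le\min(z,w)$ count those who hold it as both. Put
$$g=u_i-\bar u,\qquad y=\frac{w+1}{z+1},\qquad R=y+\frac1y-2,\qquad s=\frac1{z+1},\qquad s'=\frac1{w+1}.$$
Let $\mathbf G$, $\mathbf R$ and $\mathbf S$ be the sums of $g^2$, $R$ and $s+s'$ over both populations and all strategies.

Exchanges contribute
$$\frac{w-o}{z+1}-\mathbf 1_{z>0}\,\frac{z-o}{z}\ \in\ [\,y-1-s,\ y-1\,]$$
to $LH(z)$. By symmetry, $LH(w)\in[\,1/y-1-s',\ 1/y-1\,]$. By (14), imitation and mutation contribute to $LH(z)$ an amount that equals $g+O(s)$ and is at least $g-7m/N+6s$.

We also have $s'\le4s+R/2$. Indeed, $s'=s/y\le4s$ if $y\ge1/4$, and otherwise $R>2$. Therefore
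$$L\big(H(z)+H(w)\big)\ge g-\frac{7m}N+\frac R2+s .$$
Sum these inequalities with weights $\lambda_kE^k_i$. The terms $g$ cancel by (13). Stationarity gives
$$\mathbb E(\mathbf R+\mathbf S)\le C/N. \tag{15}$$

To pass from $\mathbf R$ to $\mathbf G$ we use a cross term, as in the method of hypocoercivity (Villani, 2009). Let $Y=H(z)-H(w)$. Then
$$|Y|\le2|\log y|\le2\sqrt R,\qquad LY=g+\Big(y-\frac1y\Big)+O(s+s'),\qquad\Big|y-\frac1y\Big|\le R+2\sqrt R .$$
The drift of the share $x_i$ is $x_ig+(w-z)/N+O(1/N)$, and $|w-z|/N\le2\sqrt R$. Since $g$ is a polynomial in $x$, it follows that
$$|Lg|\le C\big(\sqrt{\mathbf G}+\sqrt{\mathbf R}+1/N\big).$$
Each jump changes $g$ by $O(1/N)$. The absolute changes of $Y$, weighted by the rates of the jumps, sum to at most $C(1+R)$. Using $|g|\le1$, the product rule for $L$ now gives
$$L(gY)\ge g^2-C\big(\sqrt{\mathbf G\mathbf R}+\mathbf R+\mathbf S+1/N\big).$$

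Sum over populations and strategies and take the stationary expectation. By (15) and the Cauchy–Schwarz inequality,
$$\mathbb E\mathbf G\le C\big(\sqrt{\mathbb E\mathbf G/N}+1/N\big),$$
so $\mathbb E\mathbf G\le C/N$. Finally, the payoff differences $u^k_i-u^k_j$ are differences of the $g$'s. By regularity they form an injective linear function of $x-E$. Hence $|x-E|^2\le C\mathbf G$. $\square$

## 6 Conclusion

A population of memoryless individuals is a less accurate device for playing a completely mixed equilibrium than the same number of coins. Its own payoffs do not tell it which shares to aim for. Contraction strong enough to suppress the noise of individual decisions would therefore displace play in most nearby games. For regular equilibria of two person games, the resulting limit is exactly of order $N^{-1/3}$.

This also clarifies the value of the second observation in cyclic games. Two observations already give the best exponent available to fixed strictly improving rules. Single sampling with a vanishing rate of mutation does better, at the price of no longer being improving. One remembered strategy does better still. Without memory, the same accuracy would take samples of size at least $N^{1/4-o(1)}$.

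The lower bounds concern completely mixed equilibria, asynchronous revisions, and a common rule within each population. They do not cover unused strategies or permanent differences between individuals, either of which might serve as memory for the population. We have not determined the best exponent for three or more players, and we do not claim that the dependence on $n$ in Theorem 4(ii) is sharp.
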